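# Rank Information in Coherent Direction-of-Arrival Estimation: Separable Versus Nonseparable Acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multipath propagation makes the source matrix in direction-of-arrival (DOA) estimation low-rank. It was recently proved that, for a fixed array in white noise, knowing this rank does not change the deterministic Cramér–Rao bound (CRB) on the frequencies. This paper asks which receivers share that property. We allow any linear acquisition in circular Gaussian noise, and assume an analytic array manifold spanning the sensor space, a nontrivial rank constraint and nonsingular Fisher information. If the space-time weight matrix of the acquisition is a Kronecker product, rank information gives no gain. Otherwise, it strictly lowers the CRB of every frequency for almost all parameter values. We also bound the gain sharply by the distance to a Kronecker product. For hybrid uniform linear arrays (ULAs) with generic time-varying combiners, we find the exact numbers of receiver chains and snapshots needed for nonsingular information. For isotropic random combiners, we find the asymptotic gain. For a moving ULA with at least twice as many sensors as paths and $L$ snapshots of persistently exciting waveforms, rank information improves the attainable error on frequency differences of coherent paths from $L^{-1/2}$ to $L^{-3/2}$.

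## I. Introduction

The CRB is the usual benchmark for estimating source directions from the snapshots of a sensor array [2]. Its constrained versions [3], [4] measure the value of prior knowledge, and so indicate which signal structures an algorithm should use.

Multipath supplies two such structures. The source matrix has low rank, and its rows form groups of proportional waveforms. Under the stochastic model, the rank constraint does not change the DOA bound [5]. Zheng and Yang [1] proved the deterministic counterpart. With CRB-G, CRB-LR and CRB-C denoting the frequency bounds of the general, low-rank and coherence models, they showed that CRB-G equals CRB-LR and generically exceeds CRB-C. They extended this to general analytic manifolds, and concluded that the gain is due to coherence and not to rank.

Those results assume that the same array observes every snapshot in white noise. Real receivers lose samples, switch their combiners [6], or move [7]. For a fixed combiner, the loss under random compression is computed in [8], and the required number of radio-frequency (RF) chains is studied in [9], [10]. In simulations with non-coherent subarrays, a low-rank penalty improves DOA estimates [11]. To our knowledge, however, the following question has not been posed: *for exactly which acquisitions is rank information useless?*

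We answer it for all linear acquisitions in circular Gaussian noise. The contributions are as follows.

- For an analytic spanning manifold, a nontrivial rank and nonsingular information, CRB-G equals CRB-LR on a set of positive measure only if the acquisition separates into a temporal and a spatial factor. Nontrivial coherence structure generically helps whether or not it separates.
- If the acquisition is within a factor $\kappa$ of a separable one, the rank gain is at most $(\kappa+1)^2/(4\kappa)$. This constant is attained.
- For $K$ paths of rank $R$, a sufficiently large hybrid ULA with enough snapshots and generic time-varying combiners needs only $R+1$ RF chains. The general model needs more than $K$. We give the exact thresholds, and the gain for isotropic random combiners.
- For a moving ULA with at least $2K$ sensors and typical waveforms, we determine which frequency differences have CRB-LR of order $L^{-3}$, with the constant. If the group waveforms are linearly independent, the coherence structure adds nothing to these differences at leading order. An explicit estimator attains the rate under persistent excitation.

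Some of the mechanisms have precedents. The role of $R+1$ samples per column is known in matrix completion [12]. Array motion has been used to decorrelate coherent sources [13] and to synthesize an aperture [14]. For two copies of one waveform, the $L^{-3}$ rate is that of differential Doppler estimation [15]. Table I compares our results with the closest work.

**Table I. Comparison with related works**

| Work | Sources | Acquisition | Result |
|---|---|---|---|
| [5] | Stochastic | Fixed array, white noise | CRB-G = CRB-LR |
| [1] | Deterministic | Fixed array, white noise | CRB-G = CRB-LR > CRB-C, generically |
| [8] | Deterministic | One random combiner | Compression loss, no rank constraint |
| This paper | Deterministic | Any linear map, Gaussian noise | CRB-G = CRB-LR generically iff separable |

Section II sets up the models and Section III proves the classification. Section IV treats hybrid and moving arrays. Section V gives examples that can be checked by hand.

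*Notation.* The vector $\mathbf e_k$ is the $k$-th canonical basis vector, and $\mathbf D_\delta=\operatorname{diag}(\boldsymbol\delta)$. The orthogonal projector onto a subspace $\mathcal U$ is $\boldsymbol\Pi_{\mathcal U}$, a matrix subscript stands for its column space, and $\boldsymbol\Pi^\perp=\mathbf I-\boldsymbol\Pi$. The pseudoinverse is $\mathbf X^\dagger$, and $\lambda_r$ is the $r$-th largest eigenvalue. We write $x_L\asymp y_L$ if the ratio eventually lies between two positive constants. "Generic" means outside a Lebesgue null set.

## II. Signal Model and Preparations

### A. Signal Model

Let the steering vector $\mathbf a(f)\in\mathbb C^N$ be real-analytic on an open interval, and let its values span $\mathbb C^N$. By analyticity, they span $\mathbb C^N$ on every subinterval. Every linear array with distinct sensor positions qualifies. For the ULA, $a_n(f)=e^{i2\pi nf}$ with $0\le n<N$.

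Let $\mathbf A$ and $\mathbf B$ have columns $\mathbf a_k=\mathbf a(f_k)$ and $\mathbf b_k=\mathbf a'(f_k)$, $k=1,\dots,K$. The source matrix $\mathbf S=[\mathbf s_1,\dots,\mathbf s_L]\in\mathbb C^{K\times L}$ is deterministic and unknown. We observe
$$\mathbf y=\mathcal L\operatorname{vec}(\mathbf A\mathbf S)+\mathbf n,\qquad \mathbf n\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma_n),\tag{1}$$
where the matrices $\mathcal L$ and $\boldsymbol\Sigma_n\succ\mathbf 0$ are known.

The *weight matrix* $\mathbf W=\mathcal L^H\boldsymbol\Sigma_n^{-1}\mathcal L\succeq\mathbf 0$ consists of $N\times N$ blocks $\mathbf W_{ll'}$, $1\le l,l'\le L$. It defines the seminorm $\|\mathbf X\|_W^2=\operatorname{vec}(\mathbf X)^H\mathbf W\operatorname{vec}(\mathbf X)$. We call the acquisition **separable** if
$$\mathbf W=\mathbf W_{\rm t}\otimes\mathbf W_{\rm s}$$
with positive semidefinite factors of sizes $L$ and $N$. The setting of [1] is $\mathbf W=\mathbf I/\sigma$.

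### B. Three Models and Their Tangent Spaces

We use the three models of [1].

1. *General model (G).* The matrix $\mathbf S$ is unconstrained.
2. *Low-rank model (LR).* The matrix $\mathbf S=\boldsymbol\Phi\mathbf M$ has rank $R$, with $\boldsymbol\Phi\in\mathbb C^{K\times R}$. Genericity refers to the chart $\mathbf M=[\mathbf I_R,\tilde{\mathbf M}]$.
3. *Coherence model (C).* Here $\mathbf S=\boldsymbol\Psi\mathbf C$, where $\boldsymbol\Psi=\operatorname{blkdiag}(\boldsymbol\rho_1,\dots,\boldsymbol\rho_D)$. Each $\boldsymbol\rho_d\in\mathbb C^{P_d}$ has nonzero entries, and $\mathbf C\in\mathbb C^{D\times L}$ has nonzero rows. The rank of $\mathbf C$ is not used as a constraint.

All three tangent spaces have the form
$$\mathcal T_\bullet=\{\mathbf V\mathbf S+\boldsymbol\Xi\boldsymbol\Gamma:\ \mathbf V\in\mathcal V,\ \boldsymbol\Gamma\in\mathbb C^{J\times L}\}.\tag{2}$$
For G, LR and C, the pair $(\boldsymbol\Xi,J)$ equals $(\mathbf I_K,K)$, $(\boldsymbol\Phi,R)$ and $(\boldsymbol\Psi,D)$, respectively. The space $\mathcal V$ is $\mathbb C^{K\times K}$ for G and LR, and the space of complex diagonal matrices for C. Equivalently,
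$$\mathcal T_{\rm LR}=\{\mathbf T:\ \mathbf u^T\mathbf T\mathbf v=0\text{ whenever }\mathbf u^T\mathbf S=\mathbf 0\text{ and }\mathbf S\mathbf v=\mathbf 0\}.\tag{3}$$

### C. Prior Art

The Fisher information matrix (FIM) of a model is the quadratic form $2\|\mathbf B\mathbf D_\delta\mathbf S+\mathbf A\mathbf T\|_W^2$ on $\mathbb R^K\times\mathcal T_\bullet$ [2], [3]. We call the model *regular* at $(\mathbf f,\mathbf S)$ if this form is positive definite. The frequency CRB is $\boldsymbol\Theta^\bullet=(\mathbf F^\bullet)^{-1}$, where the Schur complement $\mathbf F^\bullet$ is given by
$$\boldsymbol\delta^T\mathbf F^\bullet\boldsymbol\delta=2\min_{\mathbf T\in\mathcal T_\bullet}\|\mathbf B\mathbf D_\delta\mathbf S+\mathbf A\mathbf T\|_W^2.\tag{4}$$

The first lemma is the tangent-space criterion of [1, Proposition 1], and it can be read off from (4). The second is the matrix Chernoff bound [16].

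**Lemma 1.** *If G is regular, then $\boldsymbol\Theta^\bullet\preceq\boldsymbol\Theta^{\rm G}$. Equality holds if and only if, for every $\boldsymbol\delta$, the unique minimizer of (4) over $\mathcal T_{\rm G}$ lies in $\mathcal T_\bullet$.*

**Lemma 2.** *Let $\mathbf X_l$ be independent Hermitian $d\times d$ matrices with $\mathbf 0\preceq\mathbf X_l\preceq\mu\mathbf I$ and $\sum_l\mathbb E\mathbf X_l=\theta\mathbf I$. For $0<\varepsilon<1$, all eigenvalues of $\sum_l\mathbf X_l$ lie in $[(1-\varepsilon)\theta,(1+\varepsilon)\theta]$ with probability at least $1-2d\,e^{-\varepsilon^2\theta/(3\mu)}$.*

## III. Relationships Between the CRBs

### A. Main Results

**Theorem 1 (Rank Information).** *Let $1\le R<\min\{K,L\}$, and suppose that G is regular at some point with $\operatorname{rank}\mathbf S=R$.*

*(a) If $\mathbf W$ is separable, then $\boldsymbol\Theta^{\rm LR}=\boldsymbol\Theta^{\rm G}$ at every such point.*

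*(b) If $\mathbf W$ is not separable, then for generic $(\mathbf f,\mathbf S)$ of rank $R$,*
$$\Theta^{\rm LR}_{kk}<\Theta^{\rm G}_{kk}\qquad\text{for all }k=1,\dots,K.$$

Part (a) is the theorem of [1] after whitening. The new statement is the converse (b).

**Theorem 2 (Coherence Structure).** *Let $D\ge2$, $L\ge2$ and $P_d>1$ for some $d$. Suppose that G is regular at some point of the coherence model. Then, for any $\mathbf W$, we have $\operatorname{tr}(\boldsymbol\Theta^{\rm G}-\boldsymbol\Theta^{\rm C})>0$ for generic $(\mathbf f,\boldsymbol\Psi,\mathbf C)$.*

**Theorem 3 (Size of the Rank Gain).** *Let $1\le R<\min\{K,L\}$, and let $\mathbf W_0\preceq\mathbf W\preceq\kappa\mathbf W_0$ with $\mathbf W_0$ separable. At every rank-$R$ point where G is regular,*
$$\boldsymbol\Theta^{\rm LR}\preceq\boldsymbol\Theta^{\rm G}\preceq\frac{(\kappa+1)^2}{4\kappa}\,\boldsymbol\Theta^{\rm LR}.\tag{5}$$
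*For every such $\mathbf W_0$ and point, every $\kappa\ge1$ and every $k$, some $\mathbf W$ in this range attains the upper bound in the $k$-th diagonal entry.*

Thus the coherence gain found in [1] persists under all these acquisitions, while the absence of a rank gain characterizes the separable ones. The constant in (5) equals $1+(\kappa-1)^2/(4\kappa)$, so the rank gain is of second order near separability. Large gains require strong departures, such as those of Section IV.

**Remark 1.** Suppose that the samples have independent noise with precisions $w_{nl}$, where $w_{nl}=0$ marks a missing sample. Separability then means $w_{nl}=\alpha_n\beta_l$. In particular, for a ULA with $N\ge2K$ in white noise, *one missing sample* makes a nontrivial rank constraint generically useful for every frequency. Regularity holds because $[\mathbf A,\mathbf B]$ has full column rank, some snapshot is complete, and the incomplete snapshot retains $K$ consecutive sensors.

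### B. Proof of Theorem 1

For (a), put $\mathbf P=(\mathbf A^H\mathbf W_{\rm s}\mathbf A)^{-1}\mathbf A^H\mathbf W_{\rm s}\mathbf B$. The minimizer of (4) over $\mathcal T_{\rm G}$ is $-\mathbf P\mathbf D_\delta\mathbf S\in\mathcal T_{\rm LR}$, and Lemma 1 applies.

Part (b) rests on the next lemma. Its hypothesis resembles Kruskal's condition for two least-squares fits to agree [17], but it concerns only the derivative vectors.

**Lemma 3.** *Let $\mathbf a(f)$ be analytic and span $\mathbb C^n$, let $2\le K<n$, and let $\boldsymbol\Delta$ be Hermitian. Suppose that, on a nonempty open set of $\mathbf f$, the matrix $\mathbf A$ has full column rank and*
$$\mathbf A^H\boldsymbol\Delta(\mathbf B-\mathbf A\mathbf A^\dagger\mathbf B)=\mathbf 0.$$
*Then $\boldsymbol\Delta$ is a multiple of $\mathbf I_n$.*

*Proof.* See Appendix A. ∎

Suppose that $\Theta^{\rm LR}_{kk}=\Theta^{\rm G}_{kk}$ on a set of positive measure for some $k$. We show that $\mathbf W$ is separable.

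*Step 1: Equality spreads.* Both FIMs are analytic on the connected chart of $(\mathbf f,\boldsymbol\Phi,\tilde{\mathbf M})$. Hence regular points are generic, and the two bounds are ratios of analytic functions. The equality therefore holds at all regular points of the chart.

Relabeling the sources preserves regularity, so the equality holds for every $k$. A positive semidefinite matrix with zero diagonal vanishes. Thus $\boldsymbol\Theta^{\rm LR}=\boldsymbol\Theta^{\rm G}$ at these points.

Let $\mathcal O$ be the nonempty open set of $\mathbf f$ for which $\mathbf T\mapsto\|\mathbf A\mathbf T\|_W$ is a norm. For $\mathbf f\in\mathcal O$ and $\mathbf x\in\mathbb C^L$, define
$$\mathcal G_k(\mathbf x)=\arg\min_{\mathbf T}\|\mathbf b_k\mathbf x^T-\mathbf A\mathbf T\|_W.\tag{6}$$
This map is complex-linear in $\mathbf x$ and continuous in $\mathbf f$. Lemma 1 and continuity give
$$\mathcal G_k(\mathbf S_{k,:}^T)\in\mathcal T_{\rm LR}\quad\text{for all }\mathbf f\in\mathcal O\text{ and all }\mathbf S\text{ of rank }R.\tag{7}$$

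*Step 2: The fit acts only in space.* Take nonzero $\mathbf x,\mathbf v\in\mathbb C^L$ with $\mathbf x^T\mathbf v=0$. Take $\mathbf u\in\mathbb C^K$ with $u_j\ne0$ for some $j\ne k$.

Since $R\le L-1$, some $R$-dimensional space of row vectors contains $\mathbf x^T$ and annihilates $\mathbf v$. Since $R\le K-1$, we can choose the rows of $\mathbf S$ other than row $j$ to span this space, with row $k$ equal to $\mathbf x^T$. Define row $j$ by $\mathbf u^T\mathbf S=\mathbf 0$. Then $\mathbf S$ has rank $R$ and $\mathbf S\mathbf v=\mathbf 0$, so (3) and (7) give $\mathbf u^T\mathcal G_k(\mathbf x)\mathbf v=0$.

The admissible vectors $\mathbf u$ span $\mathbb C^K$. Hence every row of $\mathcal G_k(\mathbf x)$ is a multiple of $\mathbf x^T$. A linear map for which every nonzero vector is an eigenvector is scalar. Therefore $\mathcal G_k(\mathbf x)=\mathbf p_k\mathbf x^T$, with $\mathbf p_k$ independent of $\mathbf x$.

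Put $\mathbf P=[\mathbf p_1,\dots,\mathbf p_K]$. The normal equations of (6) at $\mathbf x=\mathbf e_{l'}$ read
$$\mathbf A^H\mathbf W_{ll'}(\mathbf B-\mathbf A\mathbf P)=\mathbf 0\qquad\text{for all }l,l'\text{ and all }\mathbf f\in\mathcal O.\tag{8}$$

*Step 3: All blocks are proportional.* Write $\mathbf W_{\rm s}:=\sum_l\mathbf W_{ll}=\mathbf E^H\mathbf E$, where $\mathbf E\in\mathbb C^{n\times N}$ has full row rank. As $\mathbf W\succeq\mathbf 0$, every $\mathbf z\in\ker\mathbf E$ satisfies $\mathbf W(\mathbf e_l\otimes\mathbf z)=\mathbf 0$ for all $l$. Consequently,
$$\mathbf W_{ll'}=\mathbf E^H\boldsymbol\Delta_{ll'}\mathbf E,\qquad\boldsymbol\Delta_{ll'}^H=\boldsymbol\Delta_{l'l}.$$

The curve $\mathbf E\mathbf a(f)$ spans $\mathbb C^n$, and $\mathbf E\mathbf A$ has full column rank on $\mathcal O$. Summing (8) over $l=l'$ gives $\mathbf P=(\mathbf E\mathbf A)^\dagger\mathbf E\mathbf B$. If $n=K$, then $\mathbf E(\mathbf B-\mathbf A\mathbf P)=\mathbf 0$ and $\mathbf F^{\rm G}=\mathbf 0$, contradicting regularity. So $n>K$.

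By (8), Lemma 3 applies to the curve $\mathbf E\mathbf a(f)$ with each of the Hermitian matrices $\boldsymbol\Delta_{ll'}+\boldsymbol\Delta_{l'l}$ and $i(\boldsymbol\Delta_{ll'}-\boldsymbol\Delta_{l'l})$. Every $\boldsymbol\Delta_{ll'}$ is therefore scalar, which means that $\mathbf W=\mathbf W_{\rm t}\otimes\mathbf W_{\rm s}$. ∎

### C. Proof of Theorem 2

Suppose that the trace vanishes on a set of positive measure. As in Step 1, $\mathcal G_k(\mathbf S_{k,:}^T)\in\mathcal T_{\rm C}$ at generic points.

Choose a group $d$ with $P_d>1$ and an index $k$ outside it. Let $\mathbf G(\mathbf x)$ consist of the rows of $\mathcal G_k(\mathbf x)$ in group $d$. By (2), with $\mathbf x=\mathbf S_{k,:}^T$,
$$\mathbf u^T\mathbf G(\mathbf x)\mathbf v=0\quad\text{whenever }\mathbf u^T\boldsymbol\rho_d=0\text{ and }\mathbf C_{d,:}\mathbf v=0.$$
The quantities $\mathbf x$, $\boldsymbol\rho_d$ and $\mathbf C_{d,:}$ vary independently. By continuity, the condition holds for all their nonzero values and all $\mathbf f\in\mathcal O$. Since $P_d,L\ge2$, every pair $(\mathbf u,\mathbf v)$ occurs, and $\mathbf G\equiv\mathbf 0$.

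Neither $\mathcal O$ nor (6) refers to the groups. Relabeling therefore shows that all rows of $\mathcal G_k$ other than row $k$ vanish. Thus $\mathcal G_k(\mathbf x)=\mathbf e_k\mathbf g^T$, where $\mathbf g$ minimizes $\|\mathbf b_k\mathbf x^T-\mathbf a_k\mathbf g^T\|_W$ and so depends only on $f_k$ and $\mathbf x$. For $j\ne k$, the normal equations give
$$(\mathbf I_L\otimes\mathbf a(f_j))^H\,\mathbf W\operatorname{vec}(\mathbf b_k\mathbf x^T-\mathbf a_k\mathbf g^T)=\mathbf 0.$$
Varying $f_j$ over an interval yields $\|\mathbf b_k\mathbf x^T-\mathbf a_k\mathbf g^T\|_W=0$. Hence $F^{\rm G}_{kk}=0$ throughout $\mathcal O$, contradicting regularity. ∎

### D. Proof of Theorem 3

The lower bound is Lemma 1. For the upper bound, put $c=(\kappa-1)/(\kappa+1)$. Orthogonality and inner products below refer to $\mathbf W_0$ unless stated otherwise.

Let $\mathbf P$ be the matrix from the proof of Theorem 1(a) for $\mathbf W_0$. Then $\mathbf X_\delta=(\mathbf B-\mathbf A\mathbf P)\mathbf D_\delta\mathbf S$ is orthogonal to $\mathbf A\mathcal T_{\rm G}$. Let $\mathcal Z\ne\{\mathbf 0\}$ be the orthogonal complement of $\mathbf A\mathcal T_{\rm LR}$ in $\mathbf A\mathcal T_{\rm G}$. Every element of $\mathbf B\mathbf D_\delta\mathbf S+\mathbf A\mathcal T_{\rm G}$ is an orthogonal sum $\mathbf X+\mathbf Z$ with
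$$\mathbf X\in\mathbf X_\delta+\mathbf A\mathcal T_{\rm LR}=\mathbf B\mathbf D_\delta\mathbf S+\mathbf A\mathcal T_{\rm LR},\qquad\mathbf Z\in\mathcal Z.$$

We use the argument behind Wielandt's inequality [18]. If $\mathbf X',\mathbf Z'$ are orthogonal and have unit $W$-norm, then
$$\|\mathbf X'\pm\mathbf Z'\|_W^2\le\kappa\|\mathbf X'\pm\mathbf Z'\|_{W_0}^2=\kappa\|\mathbf X'\mp\mathbf Z'\|_{W_0}^2\le\kappa\|\mathbf X'\mp\mathbf Z'\|_W^2.$$
So the real part of their $W$-inner product is at most $c$ in modulus. It follows that $\|\mathbf X+\mathbf Z\|_W^2\ge(1-c^2)\|\mathbf X\|_W^2$. Hence $\mathbf F^{\rm G}\succeq(1-c^2)\mathbf F^{\rm LR}$, which is (5).

For sharpness, let $\boldsymbol\Theta_0$ be the common CRB under $\mathbf W_0$. Take $\boldsymbol\delta$ proportional to $\boldsymbol\Theta_0\mathbf e_k$ with $\|\mathbf X_\delta\|_{W_0}=1$, and a unit element $\mathbf Z\in\mathcal Z$. Define
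$$\|\mathbf Y\|_W^2=\tfrac{\kappa+1}2\|\mathbf Y\|_{W_0}^2+(\kappa-1)\,\Re\big(\langle\mathbf Y,\mathbf X_\delta\rangle\overline{\langle\mathbf Y,\mathbf Z\rangle}\big).$$
Then $\mathbf W_0\preceq\mathbf W\preceq\kappa\mathbf W_0$. All perturbations allowed by LR are orthogonal to $\mathbf Z$, so $\boldsymbol\Theta^{\rm LR}=2\boldsymbol\Theta_0/(\kappa+1)$.

The choice $\mathbf Y=\mathbf X_\delta-c\mathbf Z$ gives $\boldsymbol\delta^T\mathbf F^{\rm G}\boldsymbol\delta\le(1-c^2)\boldsymbol\delta^T\mathbf F^{\rm LR}\boldsymbol\delta$. By Cauchy–Schwarz,
$$\Theta^{\rm G}_{kk}\ge\frac{\delta_k^2}{\boldsymbol\delta^T\mathbf F^{\rm G}\boldsymbol\delta}\ge\frac{\Theta^{\rm LR}_{kk}}{1-c^2}.\qquad∎$$

## IV. Extensions to Time-Varying Receivers

We now quantify the rank gain for two nonseparable receivers. In this section, the noise vectors $\mathbf n_l\sim\mathcal{CN}(\mathbf 0,\sigma\mathbf I_N)$ are independent.

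### A. Hybrid Arrays

A receiver with $m$ RF chains observes $\mathbf y_l=\mathbf Q_l^H(\mathbf A\mathbf s_l+\mathbf n_l)$, where $\mathbf Q_l\in\mathbb C^{N\times m}$ has full column rank. Its weight matrix $\operatorname{blkdiag}(\boldsymbol\Pi_{Q_1},\dots,\boldsymbol\Pi_{Q_L})/\sigma$ is separable only if all combiners have the same column space.

If $m\le K$ and $\mathbf A$ has full column rank, then $\mathbf Q_l^H\mathbf A$ is generically onto, and $\mathbf F^{\rm G}=\mathbf 0$ for every $L$. Rank information removes this barrier.

**Theorem 4 (RF Chains and Snapshots).** *Consider a ULA and any frequencies that are distinct modulo one. Let $1\le R<\min\{K,L\}$ and $R\le m\le N$. If*
$$2R(N-K)\ge K\qquad\text{and}\qquad2L(m-R)\ge K+2R(K-R),\tag{9}$$
*then LR is regular for generic $(\mathbf S,\mathbf Q_1,\dots,\mathbf Q_L)$ with $\operatorname{rank}\mathbf S=R$. If either inequality fails, LR is never regular.*

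*Proof.* See Appendix B. ∎

The first inequality is needed even by a fully digital array. When it holds, $R+1$ chains suffice as soon as $L\ge R(K-R)+K/2$.

**Theorem 5 (Isotropic Combiners).** *Let $\mathbf A$ have full column rank, let $\mathbf S$ have rank $R\ge1$, and put $\mu=\max_l(\mathbf S^\dagger\mathbf S)_{ll}$. Let the column spaces of the $\mathbf Q_l$ be independent and uniformly distributed. Fix a model whose dimension $J\in\{K,R,D\}$ in (2) satisfies $J<m\le N$. Put $\theta=(m-J)/(N-J)$, and let $\mathbf F_0^\bullet$ be the matrix (4) of the fully digital array. For $0<\varepsilon<1$,*
$$(1-\varepsilon)\,\theta\,\mathbf F_0^\bullet\preceq\mathbf F^\bullet\preceq(1+\varepsilon)\,\theta\,\mathbf F_0^\bullet$$
*with probability at least $1-2R(N-J)e^{-\varepsilon^2\theta/(3\mu)}$.*

*Proof.* See Appendix C. ∎

No frequency separation is required, and $\mu$ is of order $R/L$ for evenly spread waveforms. The factor $\theta$ has the same form as the compression loss in [8]. Here the dimension subtracted is the number of complex unknowns that the model leaves free in each snapshot.

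By Theorem 1(a), $\mathbf F_0^{\rm G}=\mathbf F_0^{\rm LR}$ whenever the digital array is regular. In that case, for fixed $N$ and $m>K$,
$$\frac{\Theta^{\rm G}_{kk}}{\Theta^{\rm LR}_{kk}}\longrightarrow\frac{(m-R)(N-K)}{(m-K)(N-R)}\qquad\text{in probability as }\mu\to0.\tag{10}$$

### B. Moving Arrays

Let a ULA with $N\ge2K$ sensors move along its axis by a known distance of $v\ne0$ element spacings per snapshot. For $-\frac12<f_1<\dots<f_K<\frac12$, it observes
$$\mathbf y_l=\mathbf A\boldsymbol\Omega^l\mathbf s_l+\mathbf n_l,\qquad\boldsymbol\Omega=\operatorname{diag}(e^{i2\pi vf_1},\dots,e^{i2\pi vf_K}).\tag{11}$$
This is (1) for a sampling mask on the virtual array of all visited positions.

Suppose that the $\mathbf s_l$ span a subspace $\mathcal U$ of dimension $R<K$, and that $\boldsymbol\Pi=\boldsymbol\Pi_{\mathcal U}$ has positive diagonal, so that no path is absent. Form the graph on $\{1,\dots,K\}$ with an edge between $j\ne k$ whenever $\Pi_{jk}\ne0$. Call two paths *linked* if they lie in the same connected component. Coherent paths are always linked, since the corresponding rows of $\boldsymbol\Pi$ are proportional.

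Define Hermitian matrices $\mathbf H_l$ and their mean $\mathbf H_\infty$ by
$$\mathbf x^H\mathbf H_l\mathbf x=\min_{\mathbf u\in\mathcal U}\|\mathbf A\boldsymbol\Omega^l(\mathbf x+\mathbf u)\|^2,\qquad\mathbf H_\infty=\lim_{L\to\infty}\frac1L\sum_{l=1}^L\mathbf H_l.$$
Appendix D shows that the limit exists.

**Theorem 6 (Synthetic Aperture From Rank).** *In (11), let $(\mathbf s_l)$ be a realization of an i.i.d. sequence with finite fourth moments, such that $\boldsymbol\Sigma=\mathbb E\,\mathbf s_l\mathbf s_l^H$ has column space $\mathcal U$. Put $\Lambda_{jk}=\Re[(\mathbf H_\infty)_{jk}\Sigma_{kj}]$. For $\mathbf d=\mathbf e_j-\mathbf e_k$ with $j\ne k$, the deterministic CRBs almost surely satisfy the following as $L\to\infty$.*

*(a) $\mathbf d^T\boldsymbol\Theta^{\rm G}\mathbf d\asymp L^{-1}$.*

*(b) If $j$ and $k$ are not linked, then $\mathbf d^T\boldsymbol\Theta^{\rm LR}\mathbf d\asymp L^{-1}$. If they are linked, then*
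$$L^3\,\mathbf d^T\boldsymbol\Theta^{\rm LR}\mathbf d\longrightarrow\frac{3\sigma}{2\pi^2v^2}\,\mathbf d^T\boldsymbol\Lambda^\dagger\mathbf d>0.\tag{12}$$

*(c) Suppose that the sources follow the coherence model. For paths in different groups, $\mathbf d^T\boldsymbol\Theta^{\rm C}\mathbf d\asymp L^{-1}$. If $R=D$, the components are the groups, and (12) holds for $\boldsymbol\Theta^{\rm C}$ with the same limit.*

*Proof.* See Appendix D. ∎

For within-group differences with $R=D$, the conclusion of [1] is thus reversed. Rank information gains a factor of order $L^2$, and the coherence structure adds nothing at leading order.

A deterministic CRB need not be attainable as $L$ grows [2], so we also prove that the change of rate is real. Fix a block length $L_0$ and put $\mathbf S_t=[\mathbf s_{L_0t+1},\dots,\mathbf s_{L_0t+L_0}]$. We call a deterministic sequence *persistently exciting* with constants $0<\alpha\le\beta$ if
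$$\alpha\le\lambda_R(\mathbf S_t\mathbf S_t^H)\le\lambda_1(\mathbf S_t\mathbf S_t^H)\le\beta\qquad\text{for all }t\ge0.\tag{13}$$

**Theorem 7 (Attainability of the Rate).** *Consider (11) with $K,R,L_0,v,\sigma$ known, and with $\mathbf f$ and $\mathcal U$ fixed and unknown.*

*(a) There is an estimator whose error on $f_j-f_k$ is $O_P(L^{-3/2})$ for all linked $j,k$, uniformly over the sequences in $\mathcal U$ that satisfy (13).*

*(b) Take any such sequence and any $j\ne k$. There is $c>0$ such that, for all large $L$, some $(\mathbf f',\mathbf S')$ of unrestricted rank satisfies (13) with constants $\alpha/2,2\beta$ and has the following property. Under at least one of $(\mathbf f,\mathbf S)$ and $(\mathbf f',\mathbf S')$, any given estimator of $f_j-f_k$ errs by at least $cL^{-1/2}$ with probability at least $1/4$.*

*Proof.* See Appendix E. ∎

## V. Closed-Form Validation

We illustrate the results with three examples in closed form.

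*Missing samples.* Take a ULA with $N=4$, $K=L=2$, $\mathbf f=(0,-\frac12)$, and the all-ones matrix $\mathbf S$. Put $x=2\pi(\delta_1+\delta_2)$ and $y=2\pi(\delta_1-\delta_2)$. The perturbation of sample $(n,l)$ is $inx+p_l$ for even $n$ and $iny+q_l$ for odd $n$. Under G all $p_l,q_l$ are free, while (3) imposes $q_1=q_2$.

Thus (4) is a straight-line regression, with value $(2/\sigma)(4x^2+\gamma y^2)$. Here $\gamma$ is the sum of squared deviations of the observed odd positions, centered per snapshot under G and jointly under LR. It follows that $\Theta_{kk}=\frac{\sigma}{256\pi^2}(2+8/\gamma)$ for both $k$. In Table II, the two bounds agree only for the separable mask.

**Table II. Values of $256\pi^2\Theta_{kk}/\sigma$**

| Missing samples $(n,l)$ | CRB-G | CRB-LR |
|---|---|---|
| None | 4 | 4 |
| $(3,2)$ | 6 | 5 |
| $(3,2)$ and $(1,1)$ | $\infty$ | 6 |

*Hybrid array.* Take $N=64$, $K=7$ and $R=1$. With eight chains, the gain (10) is $19/3$, or about 8 dB. With two chains, $\mathbf F^{\rm G}=\mathbf 0$ generically, whereas LR is generically regular exactly when $L\ge10$.

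*Moving array.* Take $K=2$, $\mathbf A^H\mathbf A=N\mathbf I$ and $\mathbf s_l=(c_l,c_l)^T$ with $|c_l|^2=p$. Then $\boldsymbol\Lambda=\frac{Np}2\mathbf d\mathbf d^T$, and the limit (12) is $3\sigma/(\pi^2v^2Np)$. This agrees with fitting a line of slope $2\pi v(f_1-f_2)$ to $L$ phase differences of variance $\sigma/(Np)$.

## VI. Conclusion

For analytic spanning manifolds and regular linear Gaussian acquisitions, a nontrivial rank constraint leaves the frequency CRB generically unchanged exactly when the acquisition is separable. The gain is small near separability. Far from it, rank information can turn an infinite bound into a finite one, or change the rate of estimation.

Theorem 4 concerns nonsingularity of the FIM and does not assert global identifiability. Theorem 7 attains the rate in (12), and we make no claim about its constant. These two points, and the corresponding classification under the stochastic model, are left for future work.

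## Appendix A: Proof of Lemma 3

Work on an open box of values of $\mathbf f$. Put $\mathbf G=\mathbf A^H\mathbf A$, $\mathbf H=\mathbf A^H\boldsymbol\Delta\mathbf A$, $\mathbf P=\mathbf A^\dagger\mathbf B$ and $\mathbf P_k=\mathbf P\mathbf e_k\mathbf e_k^T$. Since $\mathbf A^H\mathbf B=\mathbf G\mathbf P$ and $\mathbf A^H\boldsymbol\Delta\mathbf B=\mathbf H\mathbf P$, differentiation in $f_k$ gives
$$\partial_k\mathbf G=\mathbf G\mathbf P_k+\mathbf P_k^H\mathbf G,\qquad\partial_k\mathbf H=\mathbf H\mathbf P_k+\mathbf P_k^H\mathbf H.$$
Therefore
$$\partial_k(\mathbf G^{-1}\mathbf H)=\mathbf G^{-1}\mathbf H\mathbf P_k-\mathbf P_k\mathbf G^{-1}\mathbf H.$$
The right side is a commutator, so the traces of all powers of $\mathbf G^{-1}\mathbf H$ are constant. This matrix is similar to a Hermitian one. It thus has $t$ distinct real eigenvalues, which are constant on the box together with their multiplicities.

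Suppose that $t\ge2$. Let $\lambda$ be an eigenvalue of multiplicity $\nu$, and put $r=K-\nu\in[1,K-1]$ and $\boldsymbol\Delta_\lambda=\boldsymbol\Delta-\lambda\mathbf I$. We claim that $\operatorname{rank}\boldsymbol\Delta_\lambda\le r$.

Throughout the box, the matrix
$$\mathbf A^H\boldsymbol\Delta_\lambda[\mathbf A,\mathbf B]=(\mathbf H-\lambda\mathbf G)[\mathbf I,\mathbf P]$$
has rank $r$. A Hermitian matrix of rank $r$ has a nonsingular principal submatrix of order $r$. After relabeling and shrinking the box, we may assume that $\mathbf A_1^H\boldsymbol\Delta_\lambda\mathbf A_1$ is invertible, where $\mathbf A_1=[\mathbf a_1,\dots,\mathbf a_r]$. The rank condition then gives
$$\mathbf A^H\boldsymbol\Delta_\lambda(\mathbf b_1-\mathbf A_1\mathbf q)=\mathbf 0,\qquad\mathbf q=(\mathbf A_1^H\boldsymbol\Delta_\lambda\mathbf A_1)^{-1}\mathbf A_1^H\boldsymbol\Delta_\lambda\mathbf b_1.$$
The vector $\mathbf b_1-\mathbf A_1\mathbf q$ does not depend on $f_K$. Varying $f_K$ in the last row and using the spanning property, we obtain
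$$\boldsymbol\Delta_\lambda\mathbf a'(f_1)=\sum_{j=1}^rq_j\,\boldsymbol\Delta_\lambda\mathbf a(f_j).$$

Now freeze $f_2,\dots,f_r$. Let $\mathbf c(f_1)$ be the class of $\boldsymbol\Delta_\lambda\mathbf a(f_1)$ modulo the span of $\boldsymbol\Delta_\lambda\mathbf a_2,\dots,\boldsymbol\Delta_\lambda\mathbf a_r$. Then $\mathbf c'=q_1\mathbf c$, so $\mathbf c$ stays in a fixed complex line. The vectors $\boldsymbol\Delta_\lambda\mathbf a(f_1)$ span the range of $\boldsymbol\Delta_\lambda$, and the claim follows.

Each $\lambda$ is therefore an eigenvalue of $\boldsymbol\Delta$ with multiplicity at least $n-K+\nu$. Summing over the $t$ eigenvalues gives $t(n-K)+K\le n$, which is impossible for $t\ge2$ and $n>K$.

Hence $t=1$ and $\mathbf H=\lambda\mathbf G$. As $K\ge2$, this gives $\mathbf a(f_1)^H\boldsymbol\Delta_\lambda\mathbf a(f_2)=0$ on a product of intervals, and so $\boldsymbol\Delta_\lambda=\mathbf 0$. ∎

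## Appendix B: Proof of Theorem 4

Regularity means that the real-linear map
$$(\boldsymbol\delta,\mathbf T)\mapsto\big(\mathbf Q_l^H(\mathbf B\mathbf D_\delta\mathbf s_l+\mathbf A\mathbf T_{:,l})\big)_{l\le L}\tag{14}$$
is injective on $\mathbb R^K\times\mathcal T_{\rm LR}$.

*Necessity.* Counting real dimensions gives $2mL\ge K+2R(K+L-R)$, which is the second inequality. If $\boldsymbol\Pi_A^\perp\mathbf B\mathbf D_\delta\boldsymbol\Phi=\mathbf 0$, then $(\boldsymbol\delta,-\mathbf A^\dagger\mathbf B\mathbf D_\delta\mathbf S)$ is in the kernel. So $\boldsymbol\delta\mapsto\boldsymbol\Pi_A^\perp\mathbf B\mathbf D_\delta\boldsymbol\Phi$ must be injective, which gives the first inequality.

*Sufficiency.* The matrix of (14) is polynomial in the real and imaginary parts of $\boldsymbol\Phi$, $\tilde{\mathbf M}$ and the $\mathbf Q_l$. One injective instance therefore suffices, and it may use rank-deficient combiners. Put $h=\lceil K/2\rceil$. Then (9) says that
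$$h\le R(N-K),\qquad h+R(K-R)\le L(m-R).$$

Let $z_k=e^{i2\pi f_k}$ and $p(z)=\prod_k(z-z_k)$. For $0\le j<N-K$, define $\mathbf q_j$ by $\mathbf q_j^H\mathbf a(f)=z^jp(z)$, where $z=e^{i2\pi f}$. Then
$$\mathbf q_j^H\mathbf A=\mathbf 0,\qquad\mathbf q_j^H\mathbf b_k=\beta_kz_k^j,\qquad\beta_k=i2\pi z_kp'(z_k)\ne0.$$
For the matrix $\boldsymbol\Phi$ chosen below, let $\mathbf g_1,\dots,\mathbf g_{K-R}$ be a basis of $\operatorname{col}(\mathbf A)\cap\operatorname{col}(\mathbf A\boldsymbol\Phi)^\perp$.

Form a list containing $R$ consecutive copies of each $\mathbf g_j$. Continue with $R$ consecutive copies of each of $\mathbf q_0,\mathbf q_1,\dots$, and stop after $h$ further entries. Deal this list cyclically to the $L$ snapshots. Each snapshot receives at most $m-R$ vectors, and copies of one vector go to different snapshots. Let $\mathbf Q_l$ consist of $\mathbf A\boldsymbol\Phi$, the vectors dealt to $l$, and zero columns as needed.

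Choose $\mathbf M$ with every $R$ columns independent, so that $\boldsymbol\Phi\mathbf M$ lies in the chart. Suppose that the last vector of the list occurs $r_0\le R$ times. Multiplying $\mathbf M$ on the left by an invertible matrix, we can make its columns at those snapshots equal to $\mathbf e_1,\dots,\mathbf e_{r_0}$.

Let $(\boldsymbol\delta,\mathbf V\mathbf S+\boldsymbol\Phi\boldsymbol\Gamma)$ lie in the kernel of (14). The vectors $\mathbf q_j$ give
$$\sum_k\delta_k\beta_k\Phi_{kr}z_k^j=0,\qquad0\le j<n_r,\quad1\le r\le R,\tag{15}$$
for integers $n_r\ge0$ with sum $h$.

Partition $\{1,\dots,K\}$ into possibly empty sets $\mathcal K_r$ with $|\mathcal K_r|\le2n_r$. Set $\Phi_{kr}=e^{i\pi f_k}/\beta_k$ for $k\in\mathcal K_r$, and $\Phi_{kr}=0$ otherwise. Since $\boldsymbol\delta$ is real, (15) and its conjugate give
$$\sum_{k\in\mathcal K_r}\delta_ke^{i\pi f_k}z_k^j=0,\qquad-n_r\le j<n_r.$$
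These Vandermonde systems force $\boldsymbol\delta=\mathbf 0$. Injectivity of (15) survives small perturbations, so we may take $\boldsymbol\Phi$ of full column rank.

With $\boldsymbol\delta=\mathbf 0$, the $R$ copies of $\mathbf g_j$ give $\mathbf g_j^H\mathbf A\mathbf V\boldsymbol\Phi=\mathbf 0$. Thus every column of $\mathbf A\mathbf T$ lies in $\operatorname{col}(\mathbf A\boldsymbol\Phi)$. The columns $\mathbf A\boldsymbol\Phi$ of the combiners then give $\mathbf A\mathbf T=\mathbf 0$, and so $\mathbf T=\mathbf 0$. ∎

## Appendix C: Proof of Theorem 5

Write $\mathbf S=\boldsymbol\Phi\mathbf M$ with $\mathbf M\mathbf M^H=\mathbf I_R$. The columns of $\mathbf M$ satisfy $\|\mathbf m_l\|^2\le\mu$. Let $\mathcal Y=\operatorname{col}(\mathbf A\boldsymbol\Xi)^\perp$, which has dimension $N-J$, and let $\boldsymbol\Pi_l$ project onto $\operatorname{col}(\mathbf Q_l)\cap\mathcal Y$. This intersection is the orthogonal complement of $\operatorname{col}(\boldsymbol\Pi_{Q_l}\mathbf A\boldsymbol\Xi)$ in $\operatorname{col}(\mathbf Q_l)$.

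Minimizing (4) over the columns of $\boldsymbol\Gamma$ therefore gives
$$\boldsymbol\delta^T\mathbf F^\bullet\boldsymbol\delta=\frac2\sigma\min_{\mathbf V\in\mathcal V}\sum_l\|\boldsymbol\Pi_l\mathbf Z\mathbf m_l\|^2,\qquad\mathbf Z=\boldsymbol\Pi_{\mathcal Y}(\mathbf B\mathbf D_\delta+\mathbf A\mathbf V)\boldsymbol\Phi.$$
For the digital array, the sum equals $\|\mathbf Z\|_F^2$.

Almost surely $\boldsymbol\Pi_l$ has rank $m-J$, and its law is invariant under the unitary group of $\mathcal Y$. Hence $\mathbb E\boldsymbol\Pi_l=\theta\boldsymbol\Pi_{\mathcal Y}$.

The sum is the quadratic form of $\sum_l\overline{\mathbf m}_l\mathbf m_l^T\otimes\boldsymbol\Pi_l$ on $\mathbb C^R\otimes\mathcal Y$. The summands are independent and have norm at most $\mu$, and their means add up to $\theta\mathbf I$. By Lemma 2, with the stated probability, the sum lies between $(1\pm\varepsilon)\theta\|\mathbf Z\|_F^2$ for all $\mathbf Z$ simultaneously. Minimizing over $\mathbf V$ completes the proof. ∎

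## Appendix D: Proof of Theorem 6

*Averaging.* Let $g$ be a continuous function on the torus of diagonal unitary matrices. The Cesàro mean $g_\infty$ of $g(\boldsymbol\Omega^l)$ exists, because it exists for trigonometric polynomials and these are uniformly dense. In particular, $\mathbf H_\infty$ exists. Kolmogorov's strong law and summation by parts give, for every polynomial $p$,
$$\frac1L\sum_{l=1}^Lp(l/L)\,g(\boldsymbol\Omega^l)\,\mathbf s_l\mathbf s_l^H\longrightarrow g_\infty\boldsymbol\Sigma\int_0^1p(x)\,dx\quad\text{almost surely}.\tag{16}$$
Only finitely many pairs $(p,g)$ are used below. Also, $\operatorname{col}(\mathbf S)=\mathcal U$ for all large $L$, and
$$\lambda_K(\mathbf A^H\mathbf A)\,\boldsymbol\Pi^\perp\preceq\mathbf H_l\preceq\lambda_1(\mathbf A^H\mathbf A)\,\boldsymbol\Pi^\perp.\tag{17}$$
The same bounds hold for $\mathbf H_\infty$.

*Part (a).* Put $\mathbf P_l=\boldsymbol\Omega^{-l}\mathbf A^\dagger\mathbf B\boldsymbol\Omega^l$. The perturbation of the mean of $\mathbf y_l$ is the orthogonal sum
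$$\boldsymbol\Pi_A^\perp\mathbf B\mathbf D_\delta\boldsymbol\Omega^l\mathbf s_l+\mathbf A\boldsymbol\Omega^l\big[(\mathbf P_l+i2\pi vl\,\mathbf I)\mathbf D_\delta\mathbf s_l+\mathbf T_{:,l}\big].\tag{18}$$
Under G, the second term can be cancelled. Since $N\ge2K$, the confluent Vandermonde matrix $[\mathbf A,\mathbf B]$ has full column rank, and hence so does $\boldsymbol\Pi_A^\perp\mathbf B$. By (16) and $\Sigma_{kk}>0$, the matrix $\mathbf F^{\rm G}/L$ has a positive definite limit.

*Part (b).* Under LR, $\mathbf T_{:,l}=\mathbf V\mathbf s_l+\mathbf u_l$ with free $\mathbf u_l\in\mathcal U$. Minimize over the $\mathbf u_l$, and absorb the diagonal matrix $i\pi vL\mathbf D_\delta$ into $\mathbf V$. With $\|\mathbf x\|_{H_l}^2=\mathbf x^H\mathbf H_l\mathbf x$, we obtain
$$\boldsymbol\delta^T\mathbf F^{\rm LR}\boldsymbol\delta=\boldsymbol\delta^T\mathbf F^{\rm G}\boldsymbol\delta+\frac2\sigma\min_{\mathbf V\in\mathcal V}\sum_l\big\|\big(\mathbf P_l\mathbf D_\delta+i2\pi v(l-\tfrac L2)\mathbf D_\delta+\mathbf V\big)\mathbf s_l\big\|_{H_l}^2.\tag{19}$$

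Let $\mathcal N=\{\boldsymbol\delta\in\mathbb R^K:\mathbf D_\delta\mathcal U\subseteq\mathcal U\}$. As $\mathbf D_\delta$ is Hermitian, membership means that it commutes with $\boldsymbol\Pi$, that is, $(\delta_j-\delta_k)\Pi_{jk}=0$ for all $j,k$. So $\mathcal N$ consists of the vectors that are constant on components. In particular, $\mathbf d\perp\mathcal N$ exactly when $j$ and $k$ are linked.

Moreover, $\boldsymbol\delta^T\boldsymbol\Lambda\boldsymbol\delta=\operatorname{tr}(\mathbf D_\delta\mathbf H_\infty\mathbf D_\delta\boldsymbol\Sigma)$. By (17), $\boldsymbol\Lambda$ is positive semidefinite with kernel $\mathcal N$.

Substitute $\boldsymbol\delta=L^{-3/2}\boldsymbol\xi+L^{-1/2}\boldsymbol\eta$, with $\boldsymbol\xi\perp\mathcal N$ and $\boldsymbol\eta\in\mathcal N$, and replace $\mathbf V$ by $L^{-1/2}\mathbf V$. Since $\mathbf H_l\mathbf D_\eta\mathbf s_l=\mathbf 0$, the sum in (19) becomes
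$$\frac1L\sum_l\big\|\big(\mathbf P_l\mathbf D_\eta+\mathbf V+i2\pi v(\tfrac lL-\tfrac12)\mathbf D_\xi+L^{-1}\mathbf P_l\mathbf D_\xi\big)\mathbf s_l\big\|_{H_l}^2.$$
By (16), the coefficients of this quadratic form converge. The cross terms between $\boldsymbol\xi$ and $(\boldsymbol\eta,\mathbf V)$ tend to zero, because $\int_0^1(x-\frac12)\,dx=0$. The $\boldsymbol\xi$ block tends to $\frac{(2\pi v)^2}{12}\boldsymbol\xi^T\boldsymbol\Lambda\boldsymbol\xi$.

The form depends on $\mathbf V$ only through $\boldsymbol\Pi^\perp\mathbf V\boldsymbol\Pi$, and by (17) its limit is positive definite in that variable. Minimization over $\mathbf V$ therefore commutes with the limit. Adding the contribution of $\mathbf F^{\rm G}$, we find
$$\boldsymbol\delta^T\mathbf F^{\rm LR}\boldsymbol\delta\longrightarrow\frac{2\pi^2v^2}{3\sigma}\,\boldsymbol\xi^T\boldsymbol\Lambda\boldsymbol\xi+Q(\boldsymbol\eta),$$
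where $Q$ is positive definite on $\mathcal N$ by part (a). Inverting this block-diagonal limit and undoing the scaling proves both claims of (b).

*Part (c).* If $R=D$, then $\mathcal U=\operatorname{col}(\boldsymbol\Psi)$, and $\boldsymbol\Pi$ is block diagonal with blocks $\boldsymbol\rho_d\boldsymbol\rho_d^H/\|\boldsymbol\rho_d\|^2$. The components are thus the groups. Formula (19) holds for $\mathbf F^{\rm C}$ with $\mathcal V$ the diagonal matrices, and the same argument changes only $Q$.

For any $R\le D$, let $\boldsymbol\eta$ be the indicator of the group of $j$, and let $k$ lie outside that group. Then $\mathbf D_\eta\mathbf s_l\in\operatorname{col}(\boldsymbol\Psi)$, so under C the term proportional to $l$ in (18) can be cancelled. Hence $\boldsymbol\eta^T\mathbf F^{\rm C}\boldsymbol\eta=O(L)$. Since $\mathbf d^T\boldsymbol\eta=1$,
$$(\boldsymbol\eta^T\mathbf F^{\rm C}\boldsymbol\eta)^{-1}\le\mathbf d^T\boldsymbol\Theta^{\rm C}\mathbf d\le\mathbf d^T\boldsymbol\Theta^{\rm G}\mathbf d,$$
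and the claim follows from (a). ∎

## Appendix E: Proof of Theorem 7

All bounds below are uniform over the sequences in $\mathcal U$ that satisfy (13).

*Step 1: A coarse estimate.* We combine spatial smoothing [19] with Pisarenko's method [20]. Average the sample covariances of the first $K$ subarrays of $K+1$ consecutive sensors. The result differs by $O_P(L^{-1/2})$ from its mean $\mathbf A_+\tilde{\boldsymbol\Sigma}\mathbf A_+^H+\sigma\mathbf I$. Here $\mathbf A_+$ consists of the first $K+1$ rows of $\mathbf A$, and
$$\tilde{\boldsymbol\Sigma}=\frac1{KL}\sum_l\operatorname{diag}(\boldsymbol\Omega^l\mathbf s_l)\,\mathbf Z\mathbf Z^H\operatorname{diag}(\boldsymbol\Omega^l\mathbf s_l)^H,\qquad Z_{kr}=e^{i2\pi(r-1)f_k},\quad1\le k,r\le K.$$
The matrix $\mathbf Z$ is invertible, $\mathbf S_t\mathbf S_t^H\succeq\alpha\boldsymbol\Pi$, and $\Pi_{kk}>0$. So $\tilde{\boldsymbol\Sigma}$ is bounded below by a fixed positive multiple of $\mathbf I$.

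The smallest eigenvalue $\sigma$ of the mean is therefore simple, with a gap bounded away from zero. Its conjugated eigenvector is proportional to the coefficient vector of $\prod_k(z-e^{i2\pi f_k})$, whose roots are simple. Rooting the sample eigenvector and sorting gives $\tilde{\mathbf f}=\mathbf f+O_P(L^{-1/2})$.

*Step 2: Removing the waveforms.* Let $n=\lfloor L/L_0\rfloor$. For a trial frequency vector $\mathbf g$ and $0\le t<n$, let $\mathbf X_t(\mathbf g)$ have columns
$$\boldsymbol\Omega(\mathbf g)^{-r}\mathbf A(\mathbf g)^\dagger\mathbf y_{L_0t+r},\qquad1\le r\le L_0.$$
Its noise part $\mathbf N_t(\mathbf g)$ is Gaussian, with a known law that does not depend on $t$. At the true frequencies, $\mathbf X_t(\mathbf f)=\boldsymbol\Omega^{L_0t}\mathbf S_t+\mathbf N_t(\mathbf f)$.

Let $\chi_r(\mathbf X)$ be the sum of the principal minors of order $r$ of $\mathbf X\mathbf X^H$, with $\chi_0=1$. Define the matrix polynomial
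$$q(\mathbf X)=\sum_{r=1}^R(-1)^{r-1}\chi_{R-r}(\mathbf X)\,(\mathbf X\mathbf X^H)^r.$$
If $\mathbf X$ has rank $R$, each nonzero eigenvalue $\lambda$ of $\mathbf X\mathbf X^H$ satisfies $\sum_{r=0}^R(-\lambda)^r\chi_{R-r}=0$. Hence $q(\mathbf X)=\chi_R(\mathbf X)\boldsymbol\Pi_X$. This is where rank information enters, and it gives
$$q(\boldsymbol\Omega^{L_0t}\mathbf S_t)_{jk}=w_t\Pi_{jk}e^{i\omega t},\qquad\omega=2\pi vL_0(f_j-f_k),\quad\alpha^R\le w_t\le\beta^R.$$

Consider the operator $p\mapsto\mathbb E\,p(\,\cdot+\mathbf N_t(\mathbf g))$ on polynomials of degree at most $2R$ in $(\Re\mathbf X,\Im\mathbf X)$. It is the identity plus a degree-lowering map. It is therefore invertible, and its inverse is smooth in $\mathbf g$ near $\mathbf f$. Let $q_{\mathbf g}$ be the preimage of $q$, and compute $u_t=q_{\tilde{\mathbf f}}(\mathbf X_t(\tilde{\mathbf f}))_{jk}$. Then
$$u_t=w_t\Pi_{jk}e^{i\omega t}+\zeta_t+r_t,\tag{20}$$
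where $\zeta_t$ is the centered part of $q_{\mathbf f}(\mathbf X_t(\mathbf f))_{jk}$.

The $\zeta_t$ are independent, with mean zero and bounded variances. When $\tilde{\mathbf f}$ is near $\mathbf f$, the mean value theorem bounds $|r_t|$ by a constant times $\|\tilde{\mathbf f}-\mathbf f\|(1+\sum_r\|\mathbf y_{L_0t+r}\|)^{2R}$. Hence $\sum_t|r_t|=O_P(n^{1/2})$.

*Step 3: The periodogram.* We adapt the classical analysis of the periodogram maximizer [21]. For $h\ne0$, the products $\zeta_{t+h}\overline{\zeta_t}$ are centered and uncorrelated in $t$. Therefore
$$\mathbb E\sup_\nu\Big|\sum_t\zeta_te^{-i\nu t}\Big|^2\le\sum_{|h|<n}\mathbb E\Big|\sum_t\zeta_{t+h}\overline{\zeta_t}\Big|=O(n^{3/2}).\tag{21}$$
Declare an edge between $j$ and $k$ if $\max_\nu|\sum_tu_te^{-i\nu t}|>n^{7/8}$. By (20) and (21), this recovers the graph with probability tending to one.

For a true edge, let $\hat\omega$ be a maximizer. For the analysis, divide (20) by $\Pi_{jk}e^{i\omega t}$, so that $u_t=w_t+\zeta_t+r_t$ with the same bounds. Let $(\nu,\phi)\in[-\pi,\pi]^2$ maximize $\Re\sum_tu_te^{-i(\nu t+\phi)}$, where $\nu=\hat\omega-\omega$ modulo $2\pi$. Comparison with $(0,0)$ gives
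$$\sum_tw_t\big(1-\cos(\nu t+\phi)\big)\le\Big|\sum_t(\zeta_t+r_t)\big(e^{-i(\nu t+\phi)}-1\big)\Big|.\tag{22}$$
The right side is $O_P(n^{3/4})$, so $n^{-1}\sum_te^{i(\nu t+\phi)}\to1$ in probability. The modulus of this average is $|\sin(n\nu/2)/(n\sin(\nu/2))|$, which forces $n\nu\to0$ and then $\phi\to0$.

Put $\epsilon=n|\nu|+|\phi|$. For small $\epsilon$, the left side of (22) is at least a constant times $n\epsilon^2$. The sequence $e^{-i(\nu t+\phi)}-1$ has modulus and total variation at most $\epsilon$. By summation by parts and Kolmogorov's maximal inequality, the right side is at most
$$2\epsilon\max_t|\zeta_0+\dots+\zeta_t|+\epsilon\sum_t|r_t|=\epsilon\,O_P(n^{1/2}).$$
Thus $\epsilon=O_P(n^{-1/2})$ and $\nu=O_P(n^{-3/2})$.

Take the representative of $\hat\omega$ nearest to $2\pi vL_0(\tilde f_j-\tilde f_k)$, and divide it by $2\pi vL_0$. Summing these estimates along a path of the recovered graph proves (a).

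*Step 4: The lower bound.* Put $\mathbf f'=\mathbf f+2cL^{-1/2}\mathbf e_j$ and $\mathbf s_l'=\boldsymbol\Omega(\mathbf f')^{-l}\boldsymbol\Omega^l\mathbf s_l$. Each block $\mathbf S_t'$ is a unitary matrix times $\mathbf S_t+O(L^{-1/2})$. So (13) holds with constants $\alpha/2,2\beta$ for large $L$.

The Kullback–Leibler divergence between the two data distributions is
$$\frac1\sigma\sum_l\|(\mathbf A(\mathbf f')-\mathbf A)\boldsymbol\Omega^l\mathbf s_l\|^2=O(c^2).$$
Choose $c$ so that this is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. The two values of $f_j-f_k$ differ by $2cL^{-1/2}$, so the two probabilities of an error of at least $cL^{-1/2}$ sum to at least $1/2$. This proves (b). ∎

## References

[1] W. Zheng and Z. Yang, "Deterministic Cramér-Rao bounds for coherent direction-of-arrival estimation: Rank information versus coherence structure," arXiv:2608.22250, 2026.

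[2] P. Stoica and A. Nehorai, "MUSIC, maximum likelihood, and Cramér-Rao bound," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

[3] P. Stoica and B. C. Ng, "On the Cramér-Rao bound under parametric constraints," *IEEE Signal Process. Lett.*, vol. 5, 1998.

[4] H. Do and A. Lozano, "Cramér-Rao bound for arbitrarily constrained sets," arXiv:2601.19539, 2026.

[5] P. Stoica, B. Ottersten, M. Viberg, and R. L. Moses, "Maximum likelihood array processing for stochastic coherent sources," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[6] J. Sheinvald and M. Wax, "Direction finding with fewer receivers via time-varying preprocessing," *IEEE Trans. Signal Process.*, vol. 47, 1999.

[7] A. Zeira and B. Friedlander, "Direction finding with time-varying arrays," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[8] P. Pakrooh, A. Pezeshki, L. L. Scharf, D. Cochran, and S. D. Howard, "Analysis of Fisher information and the Cramér-Rao bound for nonlinear parameter estimation after compressed sensing," arXiv:1504.01081, 2015.

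[9] M. Shaghaghi and S. A. Vorobyov, "Cramér-Rao bound for sparse signals fitting the low-rank model with small number of parameters," arXiv:1502.07523, 2015.

[10] Y. Zhang, Y. Ge, B. Clerckx, and T. Y. Al-Naffouri, "How many RF chains does a microwave linear analog computer (MiLAC) need to match the fully-digital Cramér-Rao bound?" arXiv:2606.23986, 2026.

[11] T. Tirer and O. Bialer, "Direction of arrival estimation for non-coherent sub-arrays via joint sparse and low-rank signal recovery," arXiv:2011.02083, 2020.

[12] D. L. Pimentel-Alarcón, N. Boston, and R. D. Nowak, "A characterization of deterministic sampling patterns for low-rank matrix completion," *IEEE J. Sel. Topics Signal Process.*, vol. 10, 2016.

[13] F. Haber and M. Zoltowski, "Spatial spectrum estimation in a coherent signal environment using an array in motion," *IEEE Trans. Antennas Propag.*, vol. 34, 1986.

[14] S. Stergiopoulos and E. J. Sullivan, "Extended towed array processing by an overlap correlator," *J. Acoust. Soc. Amer.*, vol. 86, 1989.

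[15] S. Stein, "Algorithms for ambiguity function processing," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 29, 1981.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[17] W. Kruskal, "When are Gauss-Markov and least squares estimators identical? A coordinate-free approach," *Ann. Math. Statist.*, vol. 39, 1968.

[18] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge Univ. Press, 2013.

[19] T.-J. Shan, M. Wax, and T. Kailath, "On spatial smoothing for direction-of-arrival estimation of coherent signals," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, 1985.

[20] V. F. Pisarenko, "The retrieval of harmonics from a covariance function," *Geophys. J. Roy. Astron. Soc.*, vol. 33, 1973.

[21] E. J. Hannan, "The estimation of frequency," *J. Appl. Probab.*, vol. 10, 1973.
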